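# A Short Proof of the 17/8 Bound for Congested Facility Location

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the congested facility location model of Peng and Zhou, agents on $[0,1]$ form disjoint groups. Each agent pays for their distance to the facility and for its proximity to the rest of their group, and a group $G_j$ has externality factor $\alpha_j\ge 0$ with $\alpha_j(|G_j|-1)\le 1$. Their main theorem states that the mechanism LoF-M is strategyproof when group memberships are public, and approximates the maximum cost within $17/8$. We give a short proof by showing that *every* point between the two extreme agents achieves this ratio. It follows that the leftmost mechanism has ratio exactly $17/8$, where the earlier bound was $3$. The same inequalities show that the middle-point mechanism has ratio exactly $14/9$.

**Contents.** 1 Introduction · 2 Preliminaries · 3 Social Cost · 4 Maximum Cost · 5 Conclusion and Future Work

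## 1 Introduction

When an agent's cost is simply their distance to a facility on a line, the maximum cost is easy to analyze. By the triangle inequality, any point between the extreme agents is a $2$-approximation [PT09]. Peng and Zhou [PZ24] added congestion to this model. Think of several choirs sharing one rehearsal hall: each wants the hall nearby, and each finds it harder to book when it is also near the others.

The maximum cost is the most demanding objective in their paper, and we regard the $17/8$ guarantee for their mechanism LoF-M [PZ24, Theorem 4.4] as its main theorem. Its proof first solves the single-group problem and then distinguishes four positions of the output and the optimum. The last case splits again, and requires moving agents, changing an externality factor, and optimizing over three parameters. This raises a question:

*Can the $17/8$ bound be obtained directly from the triangle inequality, as the classical bound of $2$ is?*

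It can, by following just three distances within one group.

### 1.1 Our Contribution

We work in the model of [PZ24], including its standing assumption $\alpha_j(|G_j|-1)\le1$. Our proofs use no result from that paper or elsewhere. Table 1 lists the guarantees we prove. We do not revisit the lower bounds that [PZ24] gives for classes of mechanisms.

| Objective | Mechanism | Private information | Bound in [PZ24] | Proved here |
|---|---|---|---|---|
| Social cost | Res-M | Location only | $1$ | $1$ |
| Social cost | Med-M | Both | $2$ | $2$ |
| Maximum cost | **LoF-M** | Location only | $17/8$ | $17/8\,^*$ |
| Maximum cost | Mid-M | Group only | $(29+20\sqrt{10})/54$ | $14/9\,^*$ |
| Maximum cost | Left-M | Both | $3$ | $17/8\,^*$ |

*Table 1: Approximation guarantees. A star marks a ratio that the mechanism attains on a three-agent instance.*

- **Minimizing Social Cost.** For completeness, we derive both known guarantees from one inequality. Section 4 does not depend on this part.
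- **Minimizing Maximum Cost.**
  - *Location-only misreporting:* The main theorem (Theorem 4.3) follows from a standard incentive argument (Proposition 2.1) and a bound valid for all points between the extreme agents (Lemma 4.1 and Theorem 4.2). The proof of that bound never modifies the instance, computes an optimum, or distinguishes geometric configurations.
  - *Group-membership-only misreporting:* Lemma 4.1 also gives the exact ratio $14/9$ of Mid-M, which implies the earlier bound.
  - *Unrestricted misreporting:* Theorem 4.2 applies to Left-M, so $17/8$ is achievable with no group information.

### 1.2 Related Work

Procaccia and Tennenholtz [PT09] initiated approximate mechanism design for facility location. Li et al. [LMX+19] added externalities between agents, and Wang, Zhou and Li [WZL24] studied positive externalities within groups. Chan et al. [CFL+21] survey the area.

The closest work is [PZ24], and we know of no other proof of its $17/8$ bound. The model and the mechanisms are taken from there, as is the rewriting of the social cost in Section 3. An estimate of the form (3) below appears there for the special instances to which its proof reduces. The constant $14/9$ appears in one subcase of its analysis of Mid-M, and our two tight examples use parameter values from its calculations.

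Two further ideas are classical. The strategyproofness of min–max formulas under single-peaked preferences goes back to Moulin [Mou80]; see also Border and Jordan [BJ83]. Bounding distances through the optimal location is the usual way to analyze the maximum cost without congestion, as in Alon et al. [AFPT09].

## 2 Preliminaries

There are agents $N=\{1,\dots,n\}$, partitioned into nonempty groups $G_1,\dots,G_m$. Agent $i$ has location $x_i\in[0,1]$ and group index $g_i$. Write $d(u,v)=|u-v|$, $x_{\min}=\min_i x_i$ and $x_{\max}=\max_i x_i$. A facility at $y\in[0,1]$ costs agent $i$

$$c_i(y)=d(y,x_i)+\alpha_{g_i}\sum_{k\in G_{g_i}\setminus\{i\}}\bigl(1-d(y,x_k)\bigr),$$

where each $\alpha_j\ge0$. In particular, $c_i(y)\ge d(y,x_i)$. As in [PZ24], where the condition expresses *Consistency of Aversion*, **all results assume**

$$\beta_j:=\alpha_j(|G_j|-1)\le 1\qquad\text{for every group } j.$$

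The social cost is $\mathrm{sc}(y)=\sum_i c_i(y)$ and the maximum cost is $\mathrm{mc}(y)=\max_i c_i(y)$.

A mechanism maps the agents' reports to a location. It is **strategyproof** if, whatever the others report, no agent can lower their true cost by misreporting their private information. It has **approximation ratio** $\rho$ if, on truthful reports, its objective value is always at most $\rho$ times the optimum. We call the ratio *tight* if some instance attains it.

A *min–max rule* is a mechanism given by a finite formula of minima and maxima of the reported locations. The formula may depend on public information, but not on the reports. Such a rule always outputs one of the reported locations.

**Proposition 2.1.** *Every min–max rule is strategyproof.*

*Proof.* Fix the other reports. Let $y$ be the output when agent $i$ is truthful, and $y'$ the output after a misreport.

Suppose $x_i<y$. The statement "the output is at least $y$" is an and/or combination of the statements "agent $k$ reports at least $y$". It holds while the statement for $i$ is false, so it holds whatever $i$ reports. Thus $y'\ge y$. Symmetrically, $x_i>y$ implies $y'\le y$.

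Hence $y$ always lies between $x_i$ and $y'$. Moving the facility from $y$ to $y'$ raises the first term of $c_i$ by $d(y,y')$, and lowers the second by at most $\beta_{g_i}d(y,y')\le d(y,y')$. ∎

## 3 Social Cost

Let $w_i=1-\beta_{g_i}\in[0,1]$ and $w(S)=\sum_{i\in S}w_i$. Collecting the terms that involve each $x_i$ gives

$$\mathrm{sc}(y)=\sum_{i\in N}\bigl(w_i\,d(y,x_i)+\beta_{g_i}\bigr).$$

Let $y^*$ be optimal and $y\neq y^*$. Let $A$ be the set of agents lying strictly on the same side of $y$ as $y^*$. Each agent outside $A$ is farther from $y^*$ than from $y$ by exactly $d(y,y^*)$, and each agent in $A$ is closer by at most that amount. Therefore

$$\mathrm{sc}(y)-\mathrm{sc}(y^*)\le\bigl(w(A)-w(N\setminus A)\bigr)\,d(y,y^*).\tag{1}$$

**Mechanism 1 (Med-M).** Output the $\lceil n/2\rceil$-th smallest location.

**Theorem 3.1.** *Med-M is strategyproof under unrestricted misreporting and has approximation ratio $2$ for the social cost.*

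*Proof.* Med-M is the min–max rule $\min_{|S|\ge n/2}\max_{i\in S}x_i$. For its output $y\ne y^*$ we have $w(A)\le|A|\le n/2$, so the right side of (1) is at most $\frac n2 d(y,y^*)$. The agents outside $A$ number at least $n/2$, and each pays at least $d(y,y^*)$ at $y^*$. Hence $\frac n2 d(y,y^*)\le\mathrm{sc}(y^*)$. ∎

**Mechanism 2 (Res-M).** Output the smallest agent location $y$ with $w(\{i:x_i\le y\})\ge w(N)/2$.

**Theorem 3.2.** *With public group memberships, Res-M is strategyproof and minimizes the social cost.*

*Proof.* Res-M is the min–max rule $\min_S\max_{i\in S}x_i$, where $S$ ranges over the nonempty sets with $w(S)\ge w(N)/2$. The agents strictly on either side of its output have weight at most $w(N)/2$, so the right side of (1) is nonpositive. ∎

## 4 Maximum Cost

Fix an instance, a location $y$, and a location $y^*$ that minimizes the maximum cost. Write $C=\mathrm{mc}(y)$ and $T=\mathrm{mc}(y^*)$. Choose a group $G_j$ containing an agent whose cost at $y$ is $C$, and put

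$$\beta=\beta_j,\qquad a=\min_{k\in G_j}d(y,x_k),\qquad b=\max_{k\in G_j}d(y,x_k),\qquad D=\max_{k\in G_j}d(y^*,x_k).$$

**Lemma 4.1.** *These quantities satisfy*

$$C\le b+\beta(1-a),\tag{2}$$

$$T\ge \beta+(1-\beta)D,\tag{3}$$

$$D\ge \frac{b-a}{2}\qquad\text{and}\qquad D\ge b-d(y,y^*).\tag{4}$$

*Proof.* Every member of $G_j$ is at distance at most $b$ from $y$, and their competitors are at distance at least $a$. This gives (2).

Some member is at distance $D$ from $y^*$, and their competitors are no farther away. That member pays at least $D+\beta(1-D)$ at $y^*$, which gives (3).

Any two members are within $2D$ of each other, so $b\le a+2D$. The triangle inequality through $y^*$ also gives $b\le d(y,y^*)+D$. This proves (4). ∎

**Theorem 4.2.** *Every $y\in[x_{\min},x_{\max}]$ satisfies $\mathrm{mc}(y)\le\frac{17}{8}\,\mathrm{mc}(y^*)$.*

*Proof.* Both extreme agents are within distance $T$ of $y^*$, and hence so is $y$. Thus (4) gives $D\ge(b-a)/2$ and $D\ge b-T$. Substituting the first bound into (3) yields

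$$2T\ \ge\ 2\beta+(1-\beta)(b-a)\ =\ b+\beta-(1-\beta)a+\beta(1-b).$$

Substituting the second yields $(2-\beta)T\ge\beta+(1-\beta)b$. Multiplied by $1+\beta$, this reads

$$2T+(1-\beta)\beta T\ \ge\ b+\beta+\beta^2(1-b).$$

Since $b\le1$, we may drop the last term in both displays. With $\mu=\min\{a,\beta T\}$, together they give $b+\beta\le 2T+(1-\beta)\mu$. By (2),

$$C\ \le\ b+\beta-\beta\mu\ \le\ 2T+(1-2\beta)\mu\ \le\ \tfrac{17}{8}\,T.$$

The last step holds because $0\le\mu\le\beta T$ and $\beta(1-2\beta)=\frac18-2\left(\beta-\frac14\right)^2\le\frac18$. ∎

### 4.1 Private Locations and Public Group Memberships

The main theorem now follows from the form of the mechanism.

**Mechanism 3 (LoF-M).** Output

$$y=\min\Bigl\{\max_{j}\min_{i\in G_j}x_i,\ \ \min_{j}\max_{i\in G_j}x_i\Bigr\}.$$

**Theorem 4.3** (main theorem; [PZ24, Theorem 4.4]). *With private locations and public group memberships, LoF-M is strategyproof and has approximation ratio $17/8$ for the maximum cost.*

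*Proof.* The groups are public, so LoF-M is a min–max rule and Proposition 2.1 applies. It outputs an agent location, so Theorem 4.2 applies. ∎

**Example 4.4** (the ratio is tight). Take a singleton group at $0$, and a group with $\alpha=1/4$ whose two members are at $1/7$ and $1$. LoF-M outputs $0$, where the agent at $1$ pays $1+\frac14\cdot\frac67=\frac{17}{14}$. At $4/7$ all three agents pay $4/7$. The quotient is $17/8$.

### 4.2 Public Locations and Private Group Memberships

At the midpoint of the extreme agents, the bounds $b\le 1$ and $d(y,y^*)\le T$ used above both improve.

**Mechanism 4 (Mid-M).** Output $y=(x_{\min}+x_{\max})/2$.

**Theorem 4.5.** *With public locations and private group memberships, Mid-M is strategyproof and has tight approximation ratio $14/9$ for the maximum cost.*

*Proof.* The output ignores the reported groups, so Mid-M is strategyproof.

Let $h=(x_{\max}-x_{\min})/2$, so that $b\le h\le\frac12$. One extreme agent is at distance $h+d(y,y^*)$ from $y^*$. Hence $d(y,y^*)\le T-b$, and (4) gives

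$$2b\le T+D.\tag{5}$$

**Case 1: $\beta\le\frac12$.** By (2), (5) and (3),

$$C\le b+\beta\le \tfrac12T+\bigl(\tfrac12D+\beta\bigr)\le\tfrac32T.$$

**Case 2: $\frac12\le\beta\le\frac23$.** By (3) and (5), $(2-\beta)T\ge\beta+2(1-\beta)b$. Multiplying by $\beta+\frac12$ gives

$$\bigl(\beta+\tfrac12\bigr)(2-\beta)T\ \ge\ b+\beta+\beta\bigl(\beta-\tfrac12\bigr)(1-2b)\ \ge\ C.$$

The coefficient of $T$ increases for $\beta\le\frac34$ and equals $\frac{14}9$ at $\beta=\frac23$.

**Case 3: $\beta\ge\frac23$.** Put $s=b-a\le\frac12$. By (2), $C\le\beta+(1-\beta)b+\beta s\le\frac{1+\beta}2+\beta s$. By (3) and (4), $T\ge\beta+\frac{1-\beta}2s$. Therefore

$$14T-9C\ \ge\ \frac{19\beta-9}{2}-(16\beta-7)s\ \ge\ \frac{3\beta-2}{2}\ \ge\ 0.$$

For tightness, take a singleton group at $0$, and a group with $\alpha=2/3$ whose two members are at $1/2$ and $1$. Mid-M outputs $1/2$, where the agent at $1$ pays $7/6$. At $3/4$ all three agents pay $3/4$. The quotient is $14/9$. ∎

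Since $14/9=84/54<(29+20\sqrt{10})/54$, this implies [PZ24, Theorem 4.6].

### 4.3 Private Locations and Group Memberships

Theorem 4.2 does not require the output to depend on the groups, so it also covers the classical leftmost rule.

**Mechanism 5 (Left-M).** Output $x_{\min}$.

**Theorem 4.6.** *Left-M is strategyproof under unrestricted misreporting and has tight approximation ratio $17/8$ for the maximum cost.*

*Proof.* Left-M is a min–max rule whose formula does not involve the groups, so Proposition 2.1 and Theorem 4.2 apply. It outputs $0$ in Example 4.4, which gives tightness. ∎

## 5 Conclusion and Future Work

The $17/8$ guarantee holds on the whole interval between the extreme agents, and it follows from two applications of the triangle inequality within one group. The same estimates determine the exact maximum-cost ratios of LoF-M, Left-M and Mid-M.

Two directions seem natural. First, our tight examples concern these particular mechanisms. For arbitrary deterministic strategyproof mechanisms with private locations, the case $\alpha_j=0$ gives a lower bound of $2$ [PT09], and we have not determined the best ratio between $2$ and $17/8$. Second, Lemma 4.1 does not use the order of the line, so it may help in analyzing congestion on networks and in higher dimensions.

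## References

[AFPT09] N. Alon, M. Feldman, A. D. Procaccia and M. Tennenholtz. Strategyproof approximation mechanisms for location on networks. arXiv:0907.2049, 2009.

[BJ83] K. C. Border and J. S. Jordan. Straightforward elections, unanimity and phantom voters. *Review of Economic Studies* 50(1), 1983.

[CFL+21] H. Chan, A. Filos-Ratsikas, B. Li, M. Li and C. Wang. Mechanism design for facility location problems: a survey. *IJCAI*, 2021.

[LMX+19] M. Li, L. Mei, Y. Xu, G. Zhang and Y. Zhao. Facility location games with externalities. *AAMAS*, 2019.

[Mou80] H. Moulin. On strategy-proofness and single peakedness. *Public Choice* 35(4), 1980.

[PT09] A. D. Procaccia and M. Tennenholtz. Approximate mechanism design without money. *EC*, 2009.

[PZ24] C. Peng and H. Zhou. Mechanism design for congested facility location. arXiv:2409.20396, 2024.

[WZL24] Y. Wang, H. Zhou and M. Li. Positive intra-group externalities in facility location. *AAMAS*, 2024.
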